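\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dsf}{\mathsf{D}}
\newcommand{\Gsf}{\mathsf{G}}
\newcommand{\Isf}{\mathsf{I}}
\newcommand{\Ssf}{\mathsf{S}}
\newcommand{\Qsf}{\mathsf{Q}}
\newcommand{\prox}{\mathsf{prox}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}
\title{Incremental Plug-and-Play ADMM\\ with Optimal Oracle Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Plug-and-play priors (PnP) reconstruct a signal by balancing a data-fidelity term against a denoiser. The incremental PnP-ADMM of Sun et al.\ accesses one of $b$ nonsmooth data blocks at a time, but its guarantee on the squared fixed-point residual is $O(1/t)$ plus a constant. This work gives an incremental algorithm whose last iterate has mean squared residual $O(\min\{b,t\}\log^2 t/t^2)$, with no constant term and no assumption that the iterates are bounded. For $L$-Lipschitz blocks, penalty parameter $\gamma$, and initial distance $R$, it reaches residual $\varepsilon$ with $O(R/\varepsilon)$ denoiser calls and $O(\sqrt b\,(\gamma L/\varepsilon)\log(R/\varepsilon))$ proximal calls to single blocks. We prove that for small $\varepsilon$ and $2\le b\le(\gamma L/\varepsilon)^2$, both counts are optimal among all randomized algorithms, up to absolute constants and including the logarithm. We also show that the worst-case error floor of the original algorithm has order exactly $\gamma^2L^2$.
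\end{abstract}

\section{Introduction}

Plug-and-play priors (PnP) let a denoiser take the place of the regularizer in a splitting algorithm~\cite{Venk13}. The resulting methods solve a fixed-point equation that need not come from an objective function, so their accuracy is measured by a residual~\cite{Ryu19}. On large datasets, the proximal operator of the whole data-fidelity term is too expensive to evaluate. Sun, Wu, Xu, Wohlberg, and Kamilov~\cite{Sun21} therefore proposed \emph{incremental PnP-ADMM (IPA)}, which uses the proximal operator of one random data block. Their main theorem bounds the residual up to a constant that depends on the penalty parameter. Since this parameter also determines the PnP solution, the constant cannot be reduced without changing the problem.

We determine how many calls to the denoiser and to the data blocks are needed to solve a fixed PnP problem to any accuracy. Our algorithm, \emph{anchored IPA (AIPA)}, has no error floor, and it uses the same order of denoiser calls as an optimal batch method (Theorem~\ref{thm:main}). For a fixed dataset it reaches residual $\varepsilon$ with $O(\varepsilon^{-1}\log(1/\varepsilon))$ block calls, whereas the best general stochastic fixed-point methods use about $\varepsilon^{-2}$ samples. A lower bound for all randomized algorithms shows that this is optimal, and that the logarithm is needed as soon as the data is split in two (Theorem~\ref{thm:lower}). Finally, we sharpen the analysis of IPA itself and show that its error floor is real (Theorem~\ref{thm:ipa}).

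\section{Background}

Let $\Dsf:\R^n\to\R^n$ be a denoiser, let $\gamma>0$ be a penalty parameter, and let
\[
g(x)=\frac1b\sum_{i=1}^b g_i(x)
\]
be a convex data-fidelity term with $b$ blocks. All norms are Euclidean, and $\prox_f(y)$ is the minimizer of $f+\frac12\|\cdot-y\|^2$. In Douglas--Rachford form, PnP-ADMM is the iteration $v^k=v^{k-1}-\Ssf(v^{k-1})$, where~\cite{Ryu19}
\[
\Ssf\coloneqq\Dsf-\Gsf(2\Dsf-\Isf),\qquad \Gsf\coloneqq\prox_{\gamma g}.
\]
IPA draws independent uniform indices $i_k$ and iterates
\begin{equation}\label{eq:ipa}
v^k=v^{k-1}-\Ssf_{i_k}(v^{k-1}),\qquad \Ssf_i\coloneqq\Dsf-\Gsf_i(2\Dsf-\Isf),\qquad \Gsf_i\coloneqq\prox_{\gamma g_i}.
\end{equation}
Suppose that the $g_i$ are convex and $L$-Lipschitz, that $\Dsf$ is firmly nonexpansive, and that solutions exist and stay within distance $R_0$ of every denoised iterate. Theorem~1 of~\cite{Sun21} then states
\begin{equation}\label{eq:old}
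\E\Big[\frac1t\sum_{k=1}^t\|\Ssf(v^k)\|^2\Big]\le\frac{(R_0+2\gamma L)^2}{t}+\max\{\gamma,\gamma^2\}(4LR_0+12L^2).
\end{equation}
Other stochastic PnP methods use gradients of the blocks~\cite{Tang20,Monardo21}.

When $\Ssf$ is available exactly, Halpern's iteration~\cite{Lieder21} and its dual~\cite{Yoon24} reach residual $\varepsilon$ in $O(1/\varepsilon)$ steps, which is optimal for deterministic methods~\cite{Park22}. With unbiased stochastic evaluations, $\widetilde O(\varepsilon^{-2})$ samples suffice~\cite{Chen24,Yoon26,Yang26}. In particular, Yang et al.~\cite{Yang26} obtain a mean squared residual $O(\log^2t/t)$, provided the bias accumulated over $t$ calls is $O(\sqrt t)$. The estimator $\Ssf_i$ does not qualify, since its bias can have order $\gamma L$ at every call. Multilevel estimators of $\Gsf$~\cite{Asi21} reduce the bias at logarithmic cost, but inserting them into these bounds still leaves the exponent $\varepsilon^{-2}$.

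Faster rates are known for two other kinds of finite sums. Cai et al.~\cite{Cai24} and Zhou~\cite{Zhou26} obtain residual complexities of order $b+\sqrt b/\varepsilon$, the former up to logarithms, for sums of \emph{Lipschitz operators}. This excludes subdifferentials of nonsmooth blocks. Woodworth and Srebro~\cite{Wood16} study nonsmooth convex sums with proximal calls, which is the oracle closest to ours. Their upper and lower bounds concern the \emph{objective gap}, which is not defined for a general denoiser. We are not aware of an earlier bound on $\|\Ssf\|$ with an exponent better than $\varepsilon^{-2}$ in the setting of~\eqref{eq:old}.

\section{Anchored Incremental PnP-ADMM}

A \emph{denoiser call} evaluates $\Dsf$ at one point. A \emph{block call} evaluates $\prox_{\tau g_i}$ at one point, for one index $i$ and one $\tau>0$. Algorithm~\ref{alg:aipa} takes a budget $K\in\{1,2,\dots\}$ of denoiser calls and a budget $N>0$ of block calls. We write $H_K=\sum_{\ell=1}^K1/\ell\le1+\ln K$. All random choices are independent.

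\begin{algorithm}[h]
\caption{Anchored IPA (AIPA)}\label{alg:aipa}
\begin{algorithmic}[1]
\State \textbf{input:} $v^0\in\R^n$, $\gamma>0$, budgets $K$ and $N$, and whether to keep a table
\State $M\gets N/H_K$,\quad $c^1\gets v^0$,\quad $w\gets v^0$,\quad $\lambda_1,\dots,\lambda_b,\bar\lambda\gets0$
\For{$k=1,\dots,K$}
\State $\ell\gets K-k+1$,\quad $m_k\gets\lceil M/\ell\rceil$,\quad $p_k\gets M/(\ell m_k)$,\quad $\eta_k\gets8(\ell+1)/M$
\State $\alpha_k\gets1$ if $k=1$, and $\alpha_k\gets2/(\ell+2)$ otherwise
\State $x^k\gets\Dsf(v^{k-1})$,\quad $q^k\gets2x^k-v^{k-1}$,\quad $w\gets(1-\alpha_k)w+\alpha_kx^k$\label{ln:mix}
\For{$j=1,\dots,m_k$}
\State $z\gets\big(w+p_k\eta_k(q^k-\bar\lambda)\big)/(1+p_k\eta_k)$,\quad $d\gets0$\label{ln:z}
\If{a coin with success probability $p_k$ succeeds}
\State draw $i$ uniformly from $\{1,\dots,b\}$
\State $d\gets\big(z-\prox_{4\eta_k\gamma g_i}(z+4\eta_k\lambda_i)\big)/(4\eta_k)$
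\State if a table is kept: $\lambda_i\gets\lambda_i+d$,\quad $\bar\lambda\gets\bar\lambda+d/b$
\EndIf
\State $w\gets z-\eta_kd$
\EndFor
\State $\bar z^k\gets$ the average of the $m_k$ points $z$ of this round
\State $v^k\gets\big(\ell(v^{k-1}+\bar z^k-x^k)+2c^k\big)/(\ell+2)$,\quad $c^{k+1}\gets c^k+(v^k-c^k)/\ell$\label{ln:v}
\EndFor
\State \textbf{output:} $v^K$
\end{algorithmic}
\end{algorithm}

The point $\bar z^k$ stands in for $\Gsf(q^k)$, so line~\ref{ln:v} is an inexact PnP-ADMM step pulled toward a moving anchor $c^k$. This outer recursion is a dual Halpern iteration~\cite{Yoon24}, with the coefficients $\ell/(\ell+2)$ that also appear in~\cite{Lee26}. Its robustness to errors was observed in~\cite{Yoon26,Lee26}. The inner step, including the random skipping of calls, follows the randomized proximal methods of~\cite{Defazio16,Mish19,Condat23}, and averaging inner points between expensive calls follows~\cite{Lan16}. Our contribution lies in the coupling of the loops and its analysis. No inner problem is solved to a prescribed accuracy. Instead, the schedule makes the error of the table telescope over the whole run, so that it is paid only once.

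The expected number of block calls is $\sum_km_kp_k=MH_K=N$. Without the table, all $\lambda_i$ stay zero and the memory is $O(n)$, as for IPA. The table adds one vector per block. Unlike IPA, AIPA needs its budgets in advance and varies the parameter of the block proximal operators. The denoiser and the target operator $\Ssf$ never change, and neither $R$ nor $L$ is an input.

\section{Theoretical Analysis}

We first recall what a small residual certifies. We then state the guarantee for AIPA, the matching lower bound, and the sharp floor of IPA.

\subsection{Fixed Point Interpretation}

PnP solutions are the zeros of $\gamma\partial g+(\Dsf^{-1}-\Isf)$~\cite{Sun21}. For any $v$, put $x=\Dsf(v)$ and $z=\Gsf(2x-v)$. Then
\[
v-x\in(\Dsf^{-1}-\Isf)(x),\qquad 2x-v-z\in\gamma\partial g(z),
\]
and these two vectors sum to $x-z=\Ssf(v)$. Thus $\|\Ssf(v)\|\le\varepsilon$ means that the prior and the \emph{full} data term balance up to $\varepsilon$, at two points at most $\varepsilon$ apart.

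\subsection{Convergence Analysis}

We work under three assumptions.

\begin{assumption}\label{as:g}
Each $g_i:\R^n\to\R$ is convex and $L_i$-Lipschitz, and $\frac1b\sum_iL_i^2\le L^2$.
\end{assumption}
The constant $L$ may thus be smaller than the maximum of the $L_i$ used in~\eqref{eq:old}.

\begin{assumption}\label{as:D}
The denoiser is firmly nonexpansive: $\|\Dsf v-\Dsf v'\|^2\le\ip{\Dsf v-\Dsf v'}{v-v'}$ for all $v,v'$.
\end{assumption}
This is equivalent to the assumption on the denoiser in~\cite{Sun21}.

\begin{assumption}\label{as:R}
There is $v^*$ with $\Ssf(v^*)=0$ and $\|v^0-v^*\|\le R$.
\end{assumption}
Only the starting point is constrained. Here $R$ plays the role of $R_0+2\gamma L$ in~\eqref{eq:old}. Our main result is the following.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:g}--\ref{as:R}, AIPA makes $K$ denoiser calls and $N$ block calls in expectation, and its output satisfies
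\begin{equation}\label{eq:main}
\E\|\Ssf(v^K)\|^2\le\frac{36R^2}{K^2}+\frac{576\,\gamma^2L^2H_K^2\,B}{N^2},
\end{equation}
where $B=b$ with the table and $B=N$ without it.
\end{theorem}

The proof is in Appendix~\ref{app:main}. To compare with~\eqref{eq:old}, take $K=N=t$, the cost of $t$ iterations of IPA, and keep the table when $b<t$. Then, for every fixed $\gamma$,
\[
\E\|\Ssf(v^t)\|^2\le\frac{36R^2+576\,\gamma^2L^2\min\{b,t\}(1+\ln t)^2}{t^2}.
\]

The budget can be made deterministic. By Markov's inequality, at most $2N$ coins succeed with probability at least $1/2$. Drawing the coins in advance, conditioned on this event, at most doubles the bound~\eqref{eq:main}. Hence $\E\|\Ssf(v^K)\|^2\le\varepsilon^2$ is achieved with
\begin{equation}\label{eq:cost}
K=\Big\lceil\frac{12R}{\varepsilon}\Big\rceil\ \text{denoiser calls and at most}\ \
\frac{96\,\gamma LH_K}{\varepsilon}\min\Big\{\sqrt b,\ \frac{48\,\gamma LH_K}{\varepsilon}\Big\}\ \text{block calls}.
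\end{equation}

For the converse, an \emph{algorithm} is any measurable rule that chooses each call, and finally an output $\hat v$, from $(n,b,\gamma,L,R,v^0)$, the earlier answers, and a random seed. There is no restriction on its memory, its proximal parameters, or its query points.

\begin{theorem}\label{thm:lower}
Let $b\ge2$ and $0<\varepsilon\le\min\{\gamma L/96,\,R/3600\}$. Suppose that an algorithm makes at most $K$ denoiser calls and $N$ block calls. Suppose also that it achieves $\E\|\Ssf(\hat v)\|^2\le\varepsilon^2$ in every dimension, on every problem that satisfies Assumptions~\ref{as:g}--\ref{as:R} with all $L_i\le L$. Then, for an absolute constant $c>0$,
\[
K\ge\frac{R}{7\varepsilon}\qquad\text{and}\qquad
N\ge c\,\min\Big\{\sqrt b,\ \frac{\gamma L}{\varepsilon}\Big\}\frac{\gamma L}{\varepsilon}\ln\frac R\varepsilon.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. For such $\varepsilon$ and $2\le b\le(\gamma L/\varepsilon)^2$, the dimension-free complexity is therefore
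\[
\Theta\Big(\frac R\varepsilon\Big)\ \text{denoiser calls}\qquad\text{and}\qquad
\Theta\Big(\frac{\sqrt b\,\gamma L}{\varepsilon}\ln\frac R\varepsilon\Big)\ \text{block calls},
\]
and AIPA attains both at once. In particular, for fixed $b\ge2$, $\gamma$, $L$, and $R$, the optimal mean squared residual after $t$ calls is $\Theta(\log^2t/t^2)$. For $b=1$, Halpern's iteration gives $O(1/t^2)$, so the logarithm is the cost of splitting the data. For $b>(\gamma L/\varepsilon)^2$, our bounds on block calls differ by a factor $O(\ln(R/\varepsilon))$, and we do not close this gap.

The last result explains why the algorithm had to be changed.

\begin{theorem}\label{thm:ipa}
Under Assumptions~\ref{as:g}--\ref{as:R}, the IPA iterates~\eqref{eq:ipa} satisfy, for all $t\ge1$,
\[
\E\Big[\frac1t\sum_{k=0}^{t-1}\|\Ssf(v^k)\|^2\Big]\le\frac{2R^2}{t}+4\gamma^2L^2.
\]
Conversely, there is a problem with $n=1$, $b=2$, and $v^0=v^*$ on which every $v^k$ with $k\ge1$, and every fixed convex combination of these iterates, has mean squared residual at least $\gamma^2L^2/16$.
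\end{theorem}

The proof is in Appendix~\ref{app:ipa}. Thus the part of the floor in~\eqref{eq:old} that involves $R_0$ is unnecessary, while a floor of order $\gamma^2L^2$ is inherent to IPA.

\section{Conclusion}

Incremental access to nonsmooth data is compatible with exact and accelerated convergence of PnP-ADMM. For every number of blocks $b\ge2$ and all small enough $\varepsilon$, AIPA is optimal up to absolute constants in both denoiser calls and block calls. It remains open what the exact logarithmic factor is when $b>(\gamma L/\varepsilon)^2$, and whether the optimal rate is possible without a table. Our results are theoretical, and we have not evaluated AIPA numerically.

\appendices

\section{Convergence Analysis of AIPA}\label{app:main}

We use the following standard facts~\cite{BC17}. For a convex $f:\R^n\to\R$, we have $z=\prox_f(y)$ if and only if $y-z\in\partial f(z)$. The operator $\partial f$ is monotone, subdifferentials of such functions add, and subgradients are bounded by the Lipschitz constant. Proximal operators are firmly nonexpansive. An operator $\mathsf A$ is firmly nonexpansive if and only if $2\mathsf A-\Isf$ is nonexpansive. Since $\Isf-2\Ssf=(2\Gsf-\Isf)(2\Dsf-\Isf)$, the operator $\Ssf$ is firmly nonexpansive, and so are the $\Ssf_i$ and their average. Auxiliary notation is local to each appendix.

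\subsection{Proof of Theorem~\ref{thm:main}}

As in~\cite{Yoon24}, we compare all iterates with the last one. Put
\[
\hat v=v^K,\quad \hat x=\Dsf\hat v,\quad \hat z=\Gsf(2\hat x-\hat v),\quad \hat s=\hat x-\hat z=\Ssf\hat v,\quad \hat u=2\hat x-\hat v-\hat z,\quad e_k=v^k-\hat v.
\]
Since $\hat u\in\gamma\partial g(\hat z)$, for each outcome of the run we can choose $\hat u_i\in\gamma\partial g_i(\hat z)$ with
\begin{equation}\label{eq:ui}
\frac1b\sum_i\hat u_i=\hat u,\qquad \sum_i\|\hat u_i\|^2\le b\gamma^2L^2.
\end{equation}
The run has finitely many outcomes, so all expectations below exist. Define
\[
\ell_k=K-k+1,\qquad \omega_k=\frac{2}{\ell_k(\ell_k+1)},\qquad \rho_k=\frac1{\eta_k}=\frac{M}{8(\ell_k+1)},\qquad \omega_0=\rho_0=0.
\]
Substitution gives, for $1\le k\le K$,
\begin{equation}\label{eq:par}
\frac{\omega_k}{m_k}=\frac{16p_k\rho_k}{M^2},\qquad \frac{32\rho_k^2}{M^2}\le\frac{\omega_k}4,\qquad \alpha_k\omega_k=\omega_k-\omega_{k-1},\qquad (1-\alpha_k)\rho_k^2\le\rho_{k-1}^2.
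\end{equation}
The last relation uses $\ell(\ell+2)\le(\ell+1)^2$. The third gives $\sum_k\alpha_k\omega_k=\omega_K=1$.

Number the inner steps of the whole run by $t=1,2,\dots$. Let $k(t)$ be the round containing step $t$, and let $z_t$ be the point of line~\ref{ln:z}. Set
\[
Q=\sum_t2p_{k(t)}\rho_{k(t)}\ip{q^{k(t)}-z_t-\hat u}{z_t-\hat z},\qquad X=\sum_{k=1}^K\alpha_k\rho_k^2\|x^k-\hat z\|^2.
\]
The function $z\mapsto\ip{q^k-z-\hat u}{z-\hat z}$ is concave. Lemma~\ref{lem:outer} below, Jensen's inequality, and the first relation in~\eqref{eq:par} therefore give
\begin{equation}\label{eq:a}
\|\hat s\|^2+\sum_k\alpha_k\omega_k\|e_{k-1}\|^2+\frac{16}{M^2}Q\le\frac4K\ip{e_0}{\hat s}.
\end{equation}
Monotonicity of $\Ssf$ gives $\ip{\hat v-v^*}{\hat s}\ge0$. The right side of~\eqref{eq:a} is thus at most $4R\|\hat s\|/K\le\frac13\|\hat s\|^2+12R^2/K^2$.

Since $\Dsf$ is nonexpansive, $\|x^k-\hat z\|^2\le(\|e_{k-1}\|+\|\hat s\|)^2\le4\|e_{k-1}\|^2+\frac43\|\hat s\|^2$. By~\eqref{eq:par},
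\[
\frac{32}{M^2}X\le\sum_k\alpha_k\omega_k\|e_{k-1}\|^2+\frac13\|\hat s\|^2.
\]
Inserting both estimates in~\eqref{eq:a} yields
\[
\frac13\|\hat s\|^2+\frac{16}{M^2}(Q+2X)\le\frac{12R^2}{K^2}.
\]
Taking expectations and using Lemma~\ref{lem:inner} and $M=N/H_K$ proves~\eqref{eq:main}.\qed

\subsection{Lemmas for the Proof of Theorem~\ref{thm:main}}

The first lemma is deterministic and holds whatever the points $\bar z^k$ are.

\begin{lemma}\label{lem:outer}
Let $I_k=\ip{q^k-\bar z^k-\hat u}{\bar z^k-\hat z}$. Then
\[
\|\hat s\|^2+\sum_{k=1}^K\omega_k\big(\alpha_k\|e_{k-1}\|^2+2I_k\big)\le\frac4K\ip{e_0}{\hat s}.
\]
\end{lemma}

\begin{proof}
Fix $k$, and write $\ell=\ell_k$, $\Delta x=x^k-\hat x$, $\Delta z=\bar z^k-\hat z$, and $a_k=e_{k-1}+\Delta z-\Delta x$. Then $I_k=\ip{2\Delta x-e_{k-1}-\Delta z}{\Delta z}$. Expanding and using Assumption~\ref{as:D},
\begin{equation}\label{eq:dr}
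\|a_k\|^2+2I_k=\|e_{k-1}\|^2-2\ip{\Delta x}{e_{k-1}-\Delta x}-\|\Delta x-\Delta z\|^2\le\|e_{k-1}\|^2.
\end{equation}
Let $U_k=\frac{2}{\ell_k}(c^k-\hat v)-\hat s$. Since $a_k=(v^{k-1}+\bar z^k-x^k)-\hat v+\hat s$, line~\ref{ln:v} gives
\[
a_k=\frac{\ell+2}{\ell}e_k-U_k,\qquad\text{and}\qquad U_{k+1}=U_k+\frac{2}{\ell(\ell-1)}e_k\quad\text{if }k<K.
\]
For $k<K$, comparing the coefficients of $\|e_k\|^2$, $\ip{e_k}{U_k}$, and $\|U_k\|^2$ verifies the identity
\[
\|a_k\|^2=\frac{(\ell+1)(\ell+2)}{\ell(\ell-1)}\|e_k\|^2+\frac{\ell(\ell+1)}2\|U_k\|^2-\frac{(\ell-1)(\ell+2)}2\|U_{k+1}\|^2.
\]
Multiply it by $\omega_k$. The coefficient of $\|e_k\|^2$ becomes $(1+2/\ell)\omega_{k+1}$, and $2/\ell\ge\alpha_{k+1}$. Hence
\[
\omega_k\|a_k\|^2\ge(1+\alpha_{k+1})\omega_{k+1}\|e_k\|^2+\|U_k\|^2-\|U_{k+1}\|^2.
\]
For $k=K$ we have $e_K=0$ and $\omega_K=1$, so $\omega_K\|a_K\|^2=\|U_K\|^2$. Moreover, $U_1=\frac2Ke_0-\hat s$ and $4/K^2\ge(1+\alpha_1)\omega_1$. Summing over $k$ gives
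\[
\sum_{k=1}^K\omega_k\|a_k\|^2\ge\|\hat s\|^2-\frac4K\ip{e_0}{\hat s}+\sum_{k=1}^K(1+\alpha_k)\omega_k\|e_{k-1}\|^2.
\]
The claim follows by comparison with the sum of~\eqref{eq:dr} weighted by $\omega_k$.
\end{proof}

The second lemma controls all inner steps together. The vectors $\hat z$ and $\hat u_i$ depend on the whole run, so they cannot be taken out of conditional expectations. The proof uses estimates that hold uniformly in these vectors.

\begin{lemma}\label{lem:inner}
We have $\E[Q+2X]\ge-12B\gamma^2L^2$.
\end{lemma}

\begin{proof}
\emph{One step.} At step $t$, drop the index $k(t)$ from $p,\rho,\eta,q$. Let $\E_t$ be the expectation given the random choices of steps $1,\dots,t-1$, and call a quantity \emph{predictable} if these choices determine it. Let $w_t^-$ and $w_t^+$ be the values of $w$ before and after the step, and let $d_t$ be the final value of $d$. Let $\lambda^{t-1}=(\lambda_i^{t-1})_i$ be the table before the step, with mean $\bar\lambda^{t-1}$. For \emph{every} $i$, define the predictable vectors
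\[
\delta_{t,i}=\frac{z_t-\prox_{4\eta\gamma g_i}(z_t+4\eta\lambda_i^{t-1})}{4\eta},\qquad \bar\delta_t=\frac1b\sum_i\delta_{t,i}.
\]
Put $\xi_t=d_t-p\bar\delta_t$ and $V=\sum_t\E\|d_t\|^2$. Then
\[
\E_t\xi_t=0,\qquad \E_t\|\xi_t\|^2\le\E_t\|d_t\|^2=\frac pb\sum_i\|\delta_{t,i}\|^2.
\]
Since $\lambda_i^{t-1}+\delta_{t,i}\in\gamma\partial g_i(z_t-4\eta\delta_{t,i})$, monotonicity gives
\[
\ip{\lambda_i^{t-1}+\delta_{t,i}-\hat u_i}{z_t-\hat z}\ge4\eta\ip{\lambda_i^{t-1}+\delta_{t,i}-\hat u_i}{\delta_{t,i}}.
\]
Line~\ref{ln:z} says that $p(q-z_t)=\rho(z_t-w_t^-)+p\bar\lambda^{t-1}$, that is,
\[
p(q-z_t-\hat u)=\rho(z_t-w_t^-)-p\bar\delta_t+\frac pb\sum_i(\lambda_i^{t-1}+\delta_{t,i}-\hat u_i).
\]
Taking the inner product with $2\rho(z_t-\hat z)$ and summing, we obtain
\begin{equation}\label{eq:split}
Q\ge\sum_t(P_t+8Y_t),
\end{equation}
where
\[
P_t=2\rho\ip{\rho(z_t-w_t^-)-p\bar\delta_t}{z_t-\hat z},\qquad
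Y_t=\frac pb\sum_i\ip{\lambda_i^{t-1}+\delta_{t,i}-\hat u_i}{\delta_{t,i}}.
\]

\emph{The terms $Y_t$.} We claim that
\begin{equation}\label{eq:dual}
\E\sum_tY_t\ge\frac V4-\frac32B\gamma^2L^2.
\end{equation}
Without the table, this follows from $\ip{\delta-u}{\delta}\ge\frac14\|\delta\|^2-\frac13\|u\|^2$, from~\eqref{eq:ui}, and from $\sum_tp_{k(t)}=N$.

With the table, regard $\lambda^t$, $\delta_t=(\delta_{t,i})_i$, and $\mathbf u=(\hat u_i)_i$ as vectors in $\R^{nb}$. The increment $\lambda^t-\lambda^{t-1}$ has norm $\|d_t\|$ and conditional mean $\frac pb\delta_t$. By orthogonality of martingale increments,
\[
\Xi=\sum_t\Big(\lambda^t-\lambda^{t-1}-\frac pb\delta_t\Big)\qquad\text{satisfies}\qquad \E\|\Xi\|^2\le V.
\]
Let $\lambda$ be the final table. Since $\lambda^{t-1}$ is predictable and $\lambda^0=0$,
\[
\E\sum_t\ip{\lambda^{t-1}}{\tfrac pb\delta_t}=\E\sum_t\ip{\lambda^{t-1}}{\lambda^t-\lambda^{t-1}}=\frac12\E\|\lambda\|^2-\frac V2.
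\]
Also $\E\sum_t\frac pb\|\delta_t\|^2=V$, and $\sum_t\frac pb\delta_t=\lambda-\Xi$ for every outcome. Therefore
\[
\E\sum_tY_t=\frac V2+\E\Big[\frac12\|\lambda\|^2-\ip{\mathbf u}{\lambda}+\ip{\mathbf u}{\Xi}\Big]
\ge\frac V2-\E\Big[\frac32\|\mathbf u\|^2+\frac14\|\Xi\|^2\Big].
\]
With~\eqref{eq:ui}, this proves~\eqref{eq:dual}.

\emph{The terms $P_t$.} Since $w_t^+=z_t-d_t/\rho$,
\[
-2\rho\ip{d_t}{z_t-\hat z}=\rho^2\|w_t^+-\hat z\|^2-\rho^2\|z_t-\hat z\|^2-\|d_t\|^2.
\]
Also $2\ip{z_t-w_t^-}{z_t-\hat z}\ge\|z_t-\hat z\|^2-\|w_t^--\hat z\|^2$. Hence
\[
P_t\ge\rho^2\big(\|w_t^+-\hat z\|^2-\|w_t^--\hat z\|^2\big)-\|d_t\|^2+2\rho\ip{\xi_t}{z_t-\hat z}.
\]
The first term telescopes within each round. For the update of $w$ in line~\ref{ln:mix}, convexity and~\eqref{eq:par} give
\[
\rho_k^2\|(1-\alpha_k)w+\alpha_kx^k-\hat z\|^2\le\rho_{k-1}^2\|w-\hat z\|^2+\alpha_k\rho_k^2\|x^k-\hat z\|^2.
\]
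As $\rho_0=0$, it follows that
\begin{equation}\label{eq:primal}
\sum_tP_t\ge-X-\sum_t\|d_t\|^2+\sum_t2\rho_{k(t)}\ip{\xi_t}{z_t-\hat z}.
\end{equation}
We bound the last sum by a variant of the auxiliary-sequence argument of~\cite{NJLS09}. Let $\Psi_0=0$ and
\[
\Psi_t(z)=\sum_{k\le k(t)}\alpha_k\rho_k^2\|x^k-z\|^2+\sum_{t'\le t}2\rho_{k(t')}\ip{\xi_{t'}}{z_{t'}-z}.
\]
Omitting the term $t'=t$ leaves a predictable quadratic function that is at least $\Psi_{t-1}$. Write it as $C_t+A_t\|z-y_t\|^2$. Then $C_t\ge\min\Psi_{t-1}$, and $A_t=\sum_{k\le k(t)}\alpha_k\rho_k^2\ge\rho^2$ by the last relation in~\eqref{eq:par}. Thus
\[
\min\Psi_t=C_t+2\rho\ip{\xi_t}{z_t-y_t}-\frac{\rho^2}{A_t}\|\xi_t\|^2
\ge\min\Psi_{t-1}+2\rho\ip{\xi_t}{z_t-y_t}-\|\xi_t\|^2.
\]
The inner product has mean zero because $z_t-y_t$ is predictable. The final function $\Psi$ therefore satisfies $\E\Psi(\hat z)\ge\E\min\Psi\ge-V$. The last sum in~\eqref{eq:primal} equals $\Psi(\hat z)-X$, so
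\[
\E\sum_tP_t\ge-2\E X-2V.
\]
When this and~\eqref{eq:dual} are inserted in~\eqref{eq:split}, the terms in $V$ cancel and the lemma follows.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We take $v^0=0$ and use one random family of problems for each bound. It suffices to bound the error of a deterministic algorithm on average over the family, since one can then average over its seed. In both families the coordinates of $\R^n$ are split into pools of size $P$. One \emph{hidden} coordinate is drawn from each pool, uniformly and independently.

\subsection{Block Calls}

Chain functions go back to~\cite{Nesterov04}. Splitting independent chains into odd and even links, so that a proximal call reveals only one link, is due to~\cite{Wood16}. The logarithm arises because our chain has a geometrically decaying solution, while its slope toward that solution stays bounded below.

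\emph{Parameters.} Set
\[
J=\min\Big\{\Big\lfloor\frac b2\Big\rfloor,\Big\lfloor\Big(\frac{\gamma L}{96\varepsilon}\Big)^2\Big\rfloor\Big\},\qquad
\beta=\frac{48\varepsilon\sqrt J}{\gamma L},\qquad \theta=1-\beta,\qquad
T=\Big\lfloor\frac1{2\beta}\ln\frac{R}{60\varepsilon}\Big\rfloor.
\]
Then $J\ge1$ and $\beta\le\frac12$. Since $\ln\frac R{60\varepsilon}\ge\frac12\ln\frac R\varepsilon>1$, we have
\[
T\ge\frac{1}{8\beta}\ln\frac R\varepsilon,\qquad \theta^T\ge e^{-2\beta T}\ge\frac{60\varepsilon}R.
\]
We will show that $N>JT/4$. This proves the bound on $N$, because
\[
\frac{JT}4\ge\frac{\sqrt J\,\gamma L}{1536\,\varepsilon}\ln\frac R\varepsilon\qquad\text{and}\qquad \sqrt J\ge\frac1{136}\min\Big\{\sqrt b,\frac{\gamma L}{\varepsilon}\Big\}.
\]

\emph{Construction.} Let $h\in\R^{2T}$ have entries $h_j=a\theta^{j-1}$, with $a>0$ chosen so that $\|h\|=R/(4\sqrt J)$. Its last $T$ entries have norm at least $\theta^T\|h\|/\sqrt2\ge10\varepsilon/\sqrt J$. For $y\in\R^{2T}$, put $\psi_1(y)=y_1-a$ and $\psi_j(y)=y_j-\theta y_{j-1}$ for $2\le j\le2T$. The vector $\psi(y)$ is $y-h$ minus $\theta$ times its shift, so
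\begin{equation}\label{eq:sharp}
\psi(h)=0,\qquad\|\psi(y)\|\ge\beta\|y-h\|.
\end{equation}
Take $n=2TJP$, with pools indexed by a chain $r\le J$ and a position $j\le2T$. Let $x_{[r]}\in\R^{2T}$ collect the hidden coordinates of $x$ in chain $r$. For a small $\delta>0$ and $\pi\in\{0,1\}$, define
\[
\phi_{r,\pi}(x)=\Big(\sum_{j\equiv\pi\ (\mathrm{mod}\ 2)}\max\big\{|\psi_j(x_{[r]})|,\ \delta(1+\|x\|)\big\}^2\Big)^{1/2}.
\]
This is the norm of a vector of nonnegative convex functions, so it is convex. The $\psi_j$ of one parity involve disjoint coordinates, so its Lipschitz constant is at most $\sqrt{2+T\delta^2}\le2$ for small $\delta$. Assign each function $\frac L2\phi_{r,\pi}$ to $\lfloor b/(2J)\rfloor$ blocks, and set the remaining blocks to zero. Then
\[
\gamma g=\kappa\sum_{r,\pi}\phi_{r,\pi},\qquad \kappa=\frac{\gamma L}{2b}\Big\lfloor\frac b{2J}\Big\rfloor\ge\frac{\gamma L}{8J}.
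\]
Let $\mu=\min\{1,\kappa\beta/(2\|h\|)\}$ and $\Dsf=\Isf/(1+\mu)$. Assumptions~\ref{as:g} and~\ref{as:D} hold, and denoiser calls reveal nothing about the hidden coordinates.

Put $F=\gamma g+\frac\mu2\|\cdot\|^2$, and let $F_0$ be the same function with $\delta=0$. Then
\begin{equation}\label{eq:pert}
0\le F(x)-F_0(x)\le2J\kappa\sqrt T\,\delta(1+\|x\|).
\end{equation}
Below, $o(1)$ tends to zero with $\delta$, uniformly in $P$, in the hidden coordinates, and in the algorithm. We fix $\delta$ small first, and then $P$ large.

Let $x^\circ$ have $x^\circ_{[r]}=h$ for all $r$ and zeros elsewhere, so that $\|x^\circ\|=R/4$. The minimizer $x^*$ of $F$ satisfies $\frac\mu2\|x^*\|^2\le F(x^\circ)=\frac\mu2\|x^\circ\|^2+o(1)$. Since $-\mu x^*\in\gamma\partial g(x^*)$, the point $v^*=(1+\mu)x^*$ is a zero of $\Ssf$. Its norm is at most $R/2+o(1)$, so Assumption~\ref{as:R} holds.

\emph{What the algorithm learns.} Suppose that $N\le JT/4$. Consider a simulated run with a counter $n_r$ for each chain, initially zero. The first $n_r$ hidden coordinates of chain $r$ are called \emph{revealed}. On a call to a block of type $(r,\pi)$, first increase $n_r$ by one if $n_r<2T$ and $n_r+1\equiv\pi\pmod2$. Then answer using the truncated function in which each maximum with $j>n_r$ is replaced by $\delta(1+\|x\|)$. The answer depends only on revealed coordinates. Each replaced term has $j\ge n_r+2$, so its $\psi_j$ involves only unrevealed coordinates.

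Let $y$ be an answer to a block call, or the point $\Dsf\hat v$ at the end of the simulated run. Call $y$ \emph{bad} if some hidden coordinate of $y$ that is unrevealed at that time exceeds $\frac\delta2(1+\|y\|)$ in absolute value. Any vector has at most $4/\delta^2$ coordinates of that size. Given the coordinates revealed so far, $y$ is fixed and the unrevealed ones are uniform in their pools. So a bad point occurs with probability at most $8(N+1)TJ/(\delta^2P)$, which is at most $1/2$ for large $P$.

Assume that no bad point occurs. The true function dominates the truncated one everywhere, and they agree at the answer. Each answer therefore also minimizes the true proximal objective, and by induction the simulated run is the true run. At least $3J/4$ chains receive at most $T$ calls. For these chains and $x=\Dsf\hat v$, the last $T$ entries of $x_{[r]}$ are at most $\delta(1+\|x\|)$ in absolute value.

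\emph{The residual is large.} Put $s=\Ssf\hat v$ and $z=x-s$, and suppose that $\|s\|\le2\varepsilon$. We have $s-\mu x=2x-\hat v-z\in\gamma\partial g(z)$. Hence
\[
\|x\|\le(\gamma L+2\varepsilon)/\mu\qquad\text{and}\qquad(1-\mu)s\in\partial F(z).
\]
At most $J/4$ chains have $\|s_{[r]}\|>4\varepsilon/\sqrt J$. Looking at the last $T$ entries, we find a set $\Lambda$ of at least $J/2$ chains with
\[
\|z_{[r]}-h\|\ge\frac{10\varepsilon-4\varepsilon}{\sqrt J}-o(1)\ge\Delta\coloneqq\frac\varepsilon{\sqrt J}.
\]
Obtain $z'$ from $z$ by moving $z_{[r]}$ a distance $\Delta$ toward $h$ for each $r\in\Lambda$.

The function $F_0(x)$ is a sum of terms $\Phi(x_{[r]})$ and a function of the other coordinates. Here $\Phi$ is convex and $\Phi(y)\ge\kappa\|\psi(y)\|+\frac\mu2\|y\|^2$, with equality at $h$. By~\eqref{eq:sharp},
\[
\Phi(y)-\Phi(h)\ge(\kappa\beta-\mu\|h\|)\|y-h\|\ge\frac{\kappa\beta}2\|y-h\|\ge\frac{3\varepsilon}{\sqrt J}\|y-h\|.
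\]
By convexity, each move lowers $\Phi$ by at least $3\varepsilon\Delta/\sqrt J$. Using~\eqref{eq:pert} and the subgradient of $F$ at $z$,
\[
\frac{3\varepsilon\Delta|\Lambda|}{\sqrt J}-o(1)\le F(z)-F(z')\le\|s\|\,\|z-z'\|\le2\varepsilon\Delta\sqrt{|\Lambda|}.
\]
Since $|\Lambda|\ge J/2$, this gives $3/\sqrt2\le2+o(1)$, which is false for small $\delta$. So $\|\Ssf\hat v\|>2\varepsilon$ with probability at least $1/2$, and $\E\|\Ssf\hat v\|^2\ge2\varepsilon^2$. This contradicts the hypothesis, and therefore $N>JT/4$.

\subsection{Denoiser Calls}

We adapt the shift-operator construction of~\cite{Park22} to randomized algorithms. Let all $g_i=0$, so that block calls reveal nothing and $\Ssf=\Isf-\Dsf$. Now set $T=K+1$, $a=R/\sqrt T$, and $\delta=a/(2T)$. Take $T$ pools, with hidden basis vectors $e_1,\dots,e_T$. Let $\Pi$ be the projection onto the ball of radius $R$ about zero, and define
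\[
\vartheta(y)=\min\{\max\{y-\delta,0\},a\},\qquad
\Qsf v=ae_1+\sum_{j=1}^{T-1}\vartheta(\ip{e_j}{\Pi v})\,e_{j+1},\qquad \Dsf=\tfrac12(\Isf+\Qsf).
\]
The map $\Qsf$ is nonexpansive, takes values in the ball, and fixes $\sum_j(a-(j-1)\delta)e_j$. So all three assumptions hold.

In a simulated run, answer the $k$th denoiser call with the sum restricted to $j<k$. The $k$th query $v$ then depends only on $e_1,\dots,e_{k-1}$, and the answer is correct if $|\ip{e_j}{\Pi v}|\le\delta$ for all $j\ge k$. Treat the output $\hat v$ as query number $T$. A point of the ball has at most $R^2/\delta^2$ coordinates larger than $\delta$ in absolute value. So all these conditions hold with probability at least $1-T^2R^2/(\delta^2P)$, which is at least $1/2$ for large $P$.

On this event, let $y_j=\ip{e_j}{\Pi\hat v}$ and $r_j=|\ip{e_j}{\Qsf\hat v}-y_j|$. Then $y_T\le\delta$, while
\[
\min\{y_1,a\}\ge a-r_1,\qquad \min\{y_{j+1},a\}\ge\vartheta(y_j)-r_{j+1}\ge\min\{y_j,a\}-\delta-r_{j+1}.
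\]
It follows that $\sum_jr_j\ge a-T\delta=a/2$. Since $\Qsf\hat v$ lies in the ball,
\[
2\|\Ssf\hat v\|=\|\hat v-\Qsf\hat v\|\ge\|\Pi\hat v-\Qsf\hat v\|\ge\frac{a}{2\sqrt T}=\frac R{2T}.
\]
Thus $\varepsilon^2\ge R^2/(32T^2)$, and $K\ge R/(6\varepsilon)-1\ge R/(7\varepsilon)$.\qed

\section{Proof of Theorem~\ref{thm:ipa}}\label{app:ipa}

\emph{Bias and variance.} Fix $q$, and let $z=\Gsf q$ and $u=q-z$. Write $u=\frac1b\sum_iu_i$ with $u_i\in\gamma\partial g_i(z)$, so that $\frac1b\sum_i\|u-u_i\|^2\le\gamma^2L^2$. Since $z=\Gsf_i(z+u_i)$ and $2\Gsf_i-\Isf$ is nonexpansive,
\[
\big\|\Gsf_iq-z-\tfrac12(u-u_i)\big\|\le\tfrac12\|u-u_i\|.
\]
The vectors $u-u_i$ have mean zero. Taking $q=2\Dsf v-v$ and writing $\bar\Ssf=\frac1b\sum_i\Ssf_i$, we get, for every $v$,
\[
\|\bar\Ssf v-\Ssf v\|\le\frac{\gamma L}2,\qquad
\frac1b\sum_i\|\Ssf_iv-\bar\Ssf v\|^2\le\frac1b\sum_i\|\Ssf_iv-\Ssf v\|^2\le\gamma^2L^2.
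\]

\emph{Upper bound.} We do not assume that $\bar\Ssf$ has a zero. Instead we compare IPA with the deterministic sequence $w^0=v^*$, $w^{k+1}=w^k-\bar\Ssf w^k$. Its step lengths do not increase, because $\Isf-\bar\Ssf$ is nonexpansive. So $\|\bar\Ssf w^k\|\le\|\bar\Ssf v^*\|\le\gamma L/2$, and hence
\[
\|\Ssf v^k\|^2\le2\|\bar\Ssf v^k-\bar\Ssf w^k\|^2+2\gamma^2L^2.
\]
Firm nonexpansiveness of $\bar\Ssf$ and the variance bound give
\[
\E\|v^{k+1}-w^{k+1}\|^2\le\E\|v^k-w^k\|^2-\E\|\bar\Ssf v^k-\bar\Ssf w^k\|^2+\gamma^2L^2.
\]
Summing yields $\frac1t\sum_{k<t}\E\|\bar\Ssf v^k-\bar\Ssf w^k\|^2\le R^2/t+\gamma^2L^2$, which proves the upper bound.

\emph{Example.} Take $\Dsf v=v/2$, $g_1(x)=L|x|$, and $g_2(x)=-Lx$. Then $\Gsf(0)=\Gsf_1(0)=0$ and $\Gsf_2(0)=\gamma L$. Thus $\Ssf v=v/2$ and $v^*=0$, and IPA reads $v^k=v^{k-1}/2+\Gsf_{i_k}(0)$. From $v^0=0$, we get $\E[\Ssf v^k]\ge\gamma L/4$ for every $k\ge1$. As $\Ssf$ is linear, the same holds for fixed convex combinations of these iterates. Jensen's inequality completes the proof.\qed

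\end{document}
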